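# An Aggregation Method that Solves Linear Inequalities at the Optimal Rate for Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ACEOP of Echebest et al. (2005) applies to linear inequalities an acceleration which, on equations, is a conjugate gradient method. We ask how much of that speed can survive the passage to inequalities. Consider a consistent system with $\|A\|\le L$ and Hoffman constant at most $1/\sigma$, and let $\kappa=L/\sigma>1$. ACEOP can need of the order of $\kappa^2$ iterations to halve the distance to the feasible set, even if all its separating hyperplanes are kept. Different aggregation weights remove the loss entirely. Given $L$ and $\sigma$, our method uses $N$ products with each of $A$ and $A^T$ to find a point whose distance to the feasible set is at most
$$\Big(\frac1\sigma+\frac1L\Big)\Big(\frac{\kappa-1}{\kappa+1}\Big)^N$$
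times the norm of the initial residual. In high dimension, no deterministic method restricted to these products has a smaller bound, even on equations. On one-sided inequalities, the bound is optimal among methods that move in the span of the rows found violated. The factor $(\kappa-1)/(\kappa+1)$ is also attained asymptotically when only $L$ is known.

**Keywords:** projected aggregation methods, linear inequalities, Hoffman constant, heavy-ball method, minimax optimality

Systems of linear equations, of linear inequalities, or of both can be written as the problem of finding a point of
$$C=\{x\in\mathbb R^n: Ax\in Q\},$$
where $A\in\mathbb R^{m\times n}$ and $Q$ is a product of closed intervals. Let $P_Q$ be the orthogonal projection onto $Q$, and let $r(x)=Ax-P_Q(Ax)$ be the residual. For $Ax\le b$ it equals $(Ax-b)_+$. If $C\neq\emptyset$, the theorem of Hoffman (1952) provides constants $0<\sigma<L$ such that
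$$\|A\|\le L,\qquad \sigma\operatorname{dist}(x,C)\le\|r(x)\|\quad\text{for all }x. \tag{1}$$
We write $\kappa=L/\sigma$ and $\rho_*=(\kappa-1)/(\kappa+1)$.

Projected aggregation methods (García-Palomares, 1993) combine the violated constraints into one halfspace and project onto it. Echebest et al. (2005), building on work of Scolnik et al. (2002) for equations, also keep the new iterate inside the previous halfspace. Their correction of the direction has the form introduced by Camerini et al. (1975). On equations the resulting algorithm, ACEOP, is the conjugate gradient method of Craig (1955), whose worst-case factor is $\rho_*$. On inequalities, their analysis shows that a corrected step is at least as good as an uncorrected one. This leaves two questions. Does ACEOP retain the speed it has on equations? If it does not, is some loss unavoidable?

The best guarantees we know under (1) come from minimizing $\frac12\|r(x)\|^2$ as a convex function with quadratic growth. For large $\kappa$ and small $\varepsilon$, they reduce the distance to $C$ by a factor $\varepsilon$ in about $K\kappa\ln(1/\varepsilon)$ iterations. Restarting the fast gradient method gives $K=2\mathrm e$ (Necoara et al., 2019), and restarting the method of Kim and Fessler (2016) gives $K=\sqrt2\,\mathrm e$. The inertial method of Aujol et al. (2024) gives $K=4$ without restarts. Even on smooth strongly convex functions, gradient methods cannot improve on $K=1$ (Drori and Taylor, 2022).

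For equations, $K=1/2$, and exact minimax errors are known (Nemirovsky, 1992). Sharp results of this kind for projection methods concern affine sets (Bello-Cruz, 2026; Han et al., 2027). The heavy-ball method of Polyak (1964) has $K=1/2$ on equations, but it may cycle on nonquadratic problems (Lessard et al., 2016; Goujaud et al., 2023).

We show that ACEOP loses its acceleration on inequalities, and that no loss is necessary. Under (1), the minimax ratio of final distance to initial residual, for deterministic methods based on products with $A$ and $A^T$, is the same for mixed systems as for equations, for every number of iterations. In particular $K=1/2$. Neither strong convexity nor uniqueness of the solution is needed. The method is Polyak's, with the residual $\max(Ax^k-b,0)$ replaced by
$$\xi^k=\max(Ax^k-b,\,-\rho\,\xi^{k-1}). \tag{2}$$
This rule was suggested by the midpoint treatment of dissipative terms in leapfrog schemes. It has the form of the impact law with restitution coefficient $\rho$ used in contact dynamics (Moreau, 1988), so we call it a *rebound*.

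Section 1 presents the new algorithm and proves its bounds. Section 2 constructs the problems that establish optimality and the slow convergence of ACEOP. Section 3 contains the conclusions.

## 1. The algorithms and their error bounds

Throughout this section $Q$ may be any closed convex set for which $C\ne\emptyset$ and (1) holds. Norms are Euclidean, and $\delta(x)=\operatorname{dist}(x,C)$. Oblique projections in a fixed metric $G$ reduce to this setting by the change of variables $x\mapsto G^{1/2}x$.

With unit rows, equal weights and $G=I$, ACEOP takes the following form.

**Algorithm 1.** ACEOP (*$k$-th iteration*). Given $x^k\notin C$.

- Set $d=-A^Tr(x^k)$.
- If $k\ge1$ and $\langle d,x^k-x^{k-1}\rangle<0$, replace $d$ by its component orthogonal to $x^k-x^{k-1}$.
- Set $x^{k+1}=x^k+\|r(x^k)\|^2\,d/\|d\|^2$.

**Remark 1.** By Lemma 8 of Echebest et al. (2005), each step decreases $\delta^2$ by at least $\|r(x^k)\|^4/\|A^Tr(x^k)\|^2$. By (1) this is at least $\delta(x^k)^2/\kappa^2$. Hence $\lceil\kappa^2\ln4\rceil$ iterations halve the distance. Theorem 5 shows that this order is attained.

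Dividing $A$ and $Q$ by $L$ divides $r$ and $\sigma$ by $L$, and leaves unchanged all the points of $\mathbb R^n$ generated below. We therefore take $L=1$ in Lemmas 1–3 and in the proofs of Theorems 1 and 2.

**Lemma 1.** Let $x\in\mathbb R^n$, $c\in Q$ and $\xi=Ax-c$. Then

(i) $\|r(x)\|^2\le\langle r(x),\xi\rangle$;

(ii) $\|r(x)\|\le\delta(x)$ and $\|A^Tr(x)\|\ge\sigma\|r(x)\|$;

(iii) $\sigma^2\,\delta(x-A^T\xi)^2\le(1-\sigma^2)\big(\|\xi\|^2-\|A^T\xi\|^2\big)$.

*Proof.* Part (i) is the projection inequality $\langle r(x),c-P_Q(Ax)\rangle\le0$. Taking $c=AP_C(x)$ in it gives $\|r(x)\|^2\le\|A^Tr(x)\|\,\delta(x)$. Together with (1), this proves both assertions of (ii).

For (iii), let $t=x-A^T\xi$, $r=r(t)$ and $M=I-AA^T$. The matrix $M$ is positive semidefinite and $At-c=M\xi$. Applying (i) and (ii) at $t$, with the Cauchy–Schwarz inequality for $M$, we get
$$\|r\|^4\le\langle r,M\xi\rangle^2\le\langle r,Mr\rangle\langle\xi,M\xi\rangle\le(1-\sigma^2)\|r\|^2\langle\xi,M\xi\rangle .$$
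Since $\sigma\delta(t)\le\|r\|$, (iii) follows. □

Part (iii) lets us use Hoffman's bound with vectors $\xi$ that are not true residuals.

### 1.1. Algorithm REBAM: Rebounding weights

**Algorithm 2.** Rebound Aggregation Method, REBAM (*$k$-th iteration*). Given $\rho\in(0,1)$ and $h=(1+\rho)^2/L^2$. Initially $x^{-1}=x^0$ and $\xi^{-1}=0$.

- Compute $c^k=P_Q(Ax^k+\rho\,\xi^{k-1})$ and $\xi^k=Ax^k-c^k$.
- Set $x^{k+1}=x^k+\rho^2(x^k-x^{k-1})-hA^T\xi^k$.
- Report $z^{k+1}=(x^{k+1}-\rho^2x^{k-1})/(1-\rho^2)$.

An iteration costs one product with $A$, one with $A^T$ and one projection onto $Q$.

**Remark 2.** For an equation, $\xi_i^k$ is the ordinary residual. For $Ax\le b$ we obtain (2), whose entries may be negative. However,
$$y^k:=\xi^k+\rho\,\xi^{k-1}=(Ax^k-b+\rho\,\xi^{k-1})_+\ge0 .$$
The averages $u^k=(x^k+\rho x^{k-1})/(1+\rho)$, with $u^{-1}=u^0$, satisfy
$$u^{k+1}-u^k=\rho^2(u^k-u^{k-1})-\tfrac{h}{1+\rho}A^Ty^k .$$
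Thus they move along nonnegative combinations of the inward normals, as in other aggregation methods.

Fix $x^*\in C$ and define
$$e^k=x^k-x^*,\qquad d^k=x^k-x^{k-1},\qquad D^k=e^k-\rho e^{k-1},$$
$$S_k=\langle d^k,e^k-\rho^2e^{k-1}\rangle,\qquad E_k=\|\xi^k\|^2-\langle\xi^k,AD^k\rangle+\frac\rho hS_k .$$

**Lemma 2.** For every $x^*\in C$ and $k\ge0$,

(i) $E_{k+1}\le\rho^2E_k$;

(ii) $E_k\le\rho^{2k+1}\|r(x^0)\|^2$.

*Proof.* We have $S_k=\|e^k\|^2-(1+\rho^2)\langle e^k,e^{k-1}\rangle+\rho^2\|e^{k-1}\|^2$. Expanding, and then using the update of $x^k$, gives
$$S_{k+1}-\rho^2S_k=\langle e^{k+1}-\rho^2e^{k-1},\,d^{k+1}-\rho^2d^k\rangle=-h\langle\xi^k,A(D^{k+1}+\rho D^k)\rangle .$$
The terms containing $D^k$ therefore cancel in $E_{k+1}-\rho^2E_k$, and
$$\begin{aligned}E_{k+1}-\rho^2E_k&=\langle\xi^{k+1}+\rho\xi^k,\ \xi^{k+1}-\rho\xi^k-AD^{k+1}\rangle\\&=\langle\xi^{k+1}+\rho\xi^k,\ \rho c^k+(1-\rho)Ax^*-c^{k+1}\rangle .\end{aligned}$$
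The first vector equals $Ax^{k+1}+\rho\xi^k-c^{k+1}$, so it is an outer normal to $Q$ at $c^{k+1}$. The point $\rho c^k+(1-\rho)Ax^*$ belongs to $Q$. This proves (i).

Since $d^0=0$ and $\xi^0=r(x^0)$, Lemma 1(i) gives
$$E_0=\|r(x^0)\|^2-(1-\rho)\langle r(x^0),Ae^0\rangle\le\rho\|r(x^0)\|^2 .$$
Now (ii) follows from (i). □

The quantity $E_k$ need not be positive. But Lemma 2 holds for all $x^*\in C$ at once, so $x^*$ may be chosen after the iterations have been performed. This is how we avoid assuming a unique solution. Put
$$q=\frac{1-\rho}{1+\rho},\qquad \vartheta=\sqrt{\frac{(q^2-\sigma^2)_+}{1-\sigma^2}},\qquad t^k=x^k-A^T\xi^k,\qquad \varepsilon_k=(1+q)\rho^{k+1}\|r(x^0)\| .$$

**Lemma 3.** For every $k\ge0$,

(i) for every $x^*\in C$,
$$(1-q^2)E_k=q^2\|z^{k+1}-x^*\|^2+(1-q^2)\big(\|\xi^k\|^2-\|A^T\xi^k\|^2\big)-q^2\|t^k-x^*\|^2;$$

(ii) $q\,\|z^{k+1}-P_C(t^k)\|\le\vartheta\,\delta(t^k)+\varepsilon_k$.

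*Proof.* Write $e=e^k$, $g=A^T\xi^k$ and $v=(2\rho^2/h)\,d^k$. We use the relations
$$1-q^2=4\rho/h,\qquad 1-\rho^2=qh,\qquad (1+q)(1-\rho)=2q .$$
From $z^{k+1}-x^k=(d^{k+1}+\rho^2d^k)/(1-\rho^2)$ we get
$$q(z^{k+1}-x^*)=qe+v-g .$$
From $D^k=(1-\rho)e+\rho d^k$ and $S_k=(1-\rho^2)\langle d^k,e\rangle+\rho^2\|d^k\|^2$ we get
$$(1-q^2)E_k=(1-q^2)\|\xi^k\|^2-2q(1-q)\langle g,e\rangle-2\langle g,v\rangle+2q\langle v,e\rangle+\|v\|^2 .$$
Subtracting $\|qe+v-g\|^2$ leaves
$$(1-q^2)\|\xi^k\|^2-\|g\|^2+2q^2\langle g,e\rangle-q^2\|e\|^2=(1-q^2)\big(\|\xi^k\|^2-\|g\|^2\big)-q^2\|e-g\|^2 .$$
This is (i).

Now take $x^*=P_C(t^k)$. Since $1-q=\rho(1+q)$, Lemma 2(ii) says that $(1-q^2)E_k\le\varepsilon_k^2$. Combining (i) with Lemma 1(iii), applied to $x^k$ and $c^k$, gives
$$q^2\|z^{k+1}-x^*\|^2\le\varepsilon_k^2+\Big(q^2-\frac{(1-q^2)\sigma^2}{1-\sigma^2}\Big)\delta(t^k)^2 .$$
The coefficient in parentheses equals $(q^2-\sigma^2)/(1-\sigma^2)\le\vartheta^2$, and (ii) follows. □

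#### 1.1.1. Convergence

**Theorem 1.** Assume $C\ne\emptyset$ and (1). If $\rho_*\le\rho<1$, then for every $x^0$ and $N\ge1$, REBAM satisfies
$$\delta(z^N)\le\frac{2\rho^N}{(1-\rho)L}\,\|r(x^0)\|. \tag{3}$$
In particular, for $\rho=\rho_*$,
$$\delta(z^N)\le\Big(\frac1\sigma+\frac1L\Big)\Big(\frac{L-\sigma}{L+\sigma}\Big)^N\|r(x^0)\|. \tag{4}$$

*Proof.* With $L=1$, the condition $\rho\ge\rho_*$ means $q\le\sigma$, so $\vartheta=0$. Lemma 3(ii) with $k=N-1$ gives $\delta(z^N)\le(1+1/q)\rho^N\|r(x^0)\|$. Finally $1+1/q=2/(1-\rho)$, and $q=\sigma$ when $\rho=\rho_*$. □

Since $\|r(x^0)\|\le L\delta(x^0)$ and $\rho_*\le\exp(-2/\kappa)$, the distance is reduced by a factor $\varepsilon$ as soon as $N\ge\frac\kappa2\ln\frac{\kappa+1}{\varepsilon}$.

The agreement with equations persists when $\rho$ is badly chosen.

**Theorem 2.** Assume $C\ne\emptyset$ and (1), and let $\rho\in(0,1)$ be arbitrary. Let $\tau$ be the largest modulus of a root of
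$$\lambda^2-(1+\rho^2-h\sigma^2)\lambda+\rho^2=0 . \tag{5}$$
Then $\tau<1$, and the iterates of REBAM converge to a point $\bar x\in C$ with
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\le\tau .$$
Equality holds for the single equation $\sigma x=0$ with $x^0\ne0$.

*Proof.* If $q\le\sigma$, then $(1-\rho)^2\le h\sigma^2\le(1+\rho)^2$, so both roots have modulus $\rho$. If $q>\sigma$, the roots are positive, and (5) can be written in either of the forms
$$(\lambda-\rho)^2=h\lambda(q^2-\sigma^2),\qquad(\lambda+\rho)^2=h\lambda(1-\sigma^2).$$
In both cases $\tau=\rho(1+\vartheta)/(1-\vartheta)$. Since $0\le\vartheta<q$, we have $\rho\le\tau<1$.

Let $u^k=(x^k+\rho x^{k-1})/(1+\rho)$. The update of $x^k$ gives $t^k=(x^{k+1}+2\rho x^k+\rho^2x^{k-1})/h$. Hence
$$(1+q)u^{k+1}=t^k+qz^{k+1},\qquad t^k=(1-q)u^k+qz^{k+1}. \tag{6}$$
The function $\delta$ is convex, so (6) and Lemma 3(ii) imply
$$(1+q)\delta(u^{k+1})\le(1+\vartheta)\delta(t^k)+\varepsilon_k,\qquad(1-\vartheta)\delta(t^k)\le(1-q)\delta(u^k)+\varepsilon_k .$$
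Therefore
$$\delta(u^{k+1})\le\tau\,\delta(u^k)+\frac{2\rho^{k+1}}{1-\vartheta}\|r(x^0)\| .$$
It follows that $\delta(u^k)$ and $\delta(t^k)$ are $O(k\tau^k)$. By Lemma 3(ii), so is $\|z^{k+1}-t^k\|$.

By (6), $u^{k+1}-u^k=2q(z^{k+1}-t^k)/(1-q^2)$. Thus $u^k$ converges to some $\bar x\in C$ with error $O(k\tau^k)$. The relation $x^k-\bar x=(1+\rho)(u^k-\bar x)-\rho(x^{k-1}-\bar x)$ then gives $\|x^k-\bar x\|=O(k^2\tau^k)$.

For $\sigma x=0$ the iteration is the linear recurrence with characteristic equation (5). When the roots have different moduli, the initial data $x^{-1}=x^0\neq0$ excite both, because neither root is $1$. This proves the last assertion. □

### 1.2. Adaptive REBAM: Unknown Hoffman constant

Inequality (3) has a consequence that can be tested during the computation. We use it to adjust $\rho$.

**Algorithm 3.** Adaptive REBAM (*$j$-th phase*). Given $L$, $p^j$ and $\theta_j$. Initially $p^1=x^0$ and $\theta_1=1$.

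- Perform $j$ iterations of REBAM from $p^j$ with $\rho=\exp(-\theta_j)$, and let $z$ be the last reported point.
- If $\|r(z)\|\le\frac{2\rho^j}{1-\rho}\|r(p^j)\|$, set $p^{j+1}=z$ and $\theta_{j+1}=\theta_j\exp(1/j)$.
- Otherwise the phase *fails*. Set $p^{j+1}=p^j$ and $\theta_{j+1}=\theta_j\exp(-1/\sqrt j)$.

The first $J$ phases use $N_J=J(J+1)/2$ iterations and $J$ further residual evaluations.

**Theorem 3.** If $C\neq\emptyset$ and (1) holds, then $\limsup_{J\to\infty}\delta(p^{J+1})^{1/N_J}\le\rho_*$.

*Proof.* Let $\theta_*=-\ln\rho_*$. By (3) and $\|r(z)\|\le L\delta(z)$, phase $i$ can fail only if $\theta_i>\theta_*$. After such a failure, $\theta_j\ge\theta_*\exp(-1/\sqrt i)$ for all $j>i$. If there are finitely many failures, then $\theta_j\to\infty$. In either case $\liminf\theta_j\ge\theta_*$, and $\underline\theta=\inf_j\theta_j$ is positive.

Let $F_J$ be the number of failures in the first $J$ phases. Then
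$$\ln\underline\theta\le\ln\theta_{J+1}\le1+\ln J-F_J/\sqrt J ,$$
so $F_J=O(\sqrt J\ln J)$. The failed phases thus contain $o(N_J)$ iterations.

A successful phase $j$ multiplies $\|r\|$ by at most $2\exp(-j\theta_j)/(1-\exp(-\underline\theta))$, and a failed phase leaves it unchanged. Hence
$$\|r(p^{J+1})\|\le\exp\big(-\theta_*N_J+o(N_J)\big)\|r(x^0)\| ,$$
and (1) completes the proof. □

## 2. Worst-case problems

In this section $e_i$ denotes the $i$-th coordinate vector. If $A$ is square and nonsingular, the system $Ax\le b$ satisfies the error bound in (1) with $\sigma=1/\|A^{-1}\|$, because $x-A^{-1}(Ax-b)_+$ is feasible.

### 2.1. Optimality of REBAM

**Lemma 4.** Given $0<\sigma<L$ and $N\ge1$, there is a lower bidiagonal matrix $B$ of order $N+1$ such that

(i) $B^{-1}\ge0$ entrywise, and $(B^{-1})_{N+1,1}=(1/\sigma+1/L)\rho_*^N$;

(ii) $\|B\|\le L$ and $\|B^{-1}\|=1/\sigma$.

*Proof.* Put $a=(L+\sigma)/2$ and $c=(L-\sigma)/2$. Let $\psi_1=\varphi_{N+1}=1/\sqrt2$, and $\varphi_i=\psi_i=1$ for $2\le i\le N$. Give $B$ the diagonal $(\sqrt{\sigma L},a,\dots,a,\sqrt{\sigma L})$ and the subdiagonal entries
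$$B_{i+1,i}=-\frac{c}{\psi_i\varphi_{i+1}},\qquad i=1,\dots,N .$$
Forward substitution shows that $B^{-1}\ge0$ and that $(B^{-1})_{N+1,1}=2c^N/(\sigma La^{N-1})$. This is (i).

For $s\in\{\sigma,L\}$, complete the two vectors by $\varphi_1=\psi_{N+1}=\sqrt{\sigma L/2}\,/s$. Let $|B|$ be the matrix of absolute values of the entries of $B$. The identities $a-c=\sigma$, $a+c=L$ and $L-2c=\sigma$ give, row by row,
$$B\psi=\sigma\varphi,\quad B^T\varphi=\sigma\psi\quad(s=\sigma),\qquad |B|\psi=L\varphi,\quad|B|^T\varphi=L\psi\quad(s=L).$$
By the Perron–Frobenius theorem, a singular value of a nonnegative matrix that has positive singular vectors is the norm of the matrix. Applying this to $B^{-1}$ and to $|B|$ proves (ii). □

We consider two classes of methods, each with a budget of $N$ iterations.

A *violated-row method* for $Ax\le b$ tests the constraints at points $x^0,\dots,x^{N-1}$. Each test point, and the output, lies in $x^0$ plus the span of the rows found violated in the preceding tests. It may do any computation with those rows, including exact projection onto all of the corresponding constraints. ACEOP belongs to this class. So does REBAM, since (2) keeps $\xi_i^k=0$ until row $i$ is first violated.

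A *product method* is a deterministic method that knows $Q$, $x^0$, $L$ and $\sigma$, and obtains information on $A$ only from at most $N$ products with $A$ and $N$ products with $A^T$. The vectors multiplied and the output are arbitrary. REBAM belongs to this class too.

**Theorem 4.** Let $0<\sigma<L$ and $N\ge1$.

(i) There is a consistent system of $N+1$ inequalities satisfying (1), with $\|r(0)\|=1$, on which the output $z$ of every violated-row method started at $0$ has $\delta(z)\ge(1/\sigma+1/L)\rho_*^N$.

(ii) For every product method started at $0$, the same lower bound holds on some consistent system of equations satisfying (1), with $\|r(0)\|=1$ and $m=n=2N+2$.

*Proof.* (i) Take the system $Bx\ge e_1$. A point of $\operatorname{span}\{e_1,\dots,e_k\}$ can violate only the first $k+1$ rows, and these lie in $\operatorname{span}\{e_1,\dots,e_{k+1}\}$. By induction, the last coordinate of the output is zero. Since $B^{-1}\ge0$, every feasible point has last coordinate at least $(B^{-1})_{N+1,1}$.

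(ii) We use the resisting-oracle argument of Nemirovsky (1992). We may assume that exactly $N$ products with $A^T$ are requested. Let $A=UBV^T$ and $b=u_1$, where $u_1$ is a fixed unit vector. The remaining orthonormal columns $u_i$ of $U$ and the orthonormal columns $v_i$ of $V$ are chosen during the run.

At the $j$-th request for a product with $A^T$, choose $v_j$ orthogonal to all vectors already multiplied by $A$. Choose $u_{j+1}$ orthogonal to all vectors submitted to $A^T$, including the present one. At the end, choose $v_{N+1}$ orthogonal to all vectors multiplied by $A$ and to the output $z$. Dimension $2N+2$ allows these choices.

Because $B$ is lower bidiagonal, every answer involves only columns already chosen, so the answers agree with the final matrix. The solution set is $\{x:V^Tx=B^{-1}e_1\}$, and (1) follows from Lemma 4(ii). Since $v_{N+1}^Tz=0$, we get $\delta(z)\ge(B^{-1})_{N+1,1}$. □

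Part (ii) is a lower bound of classical type. Its role here is to show that (4), which holds for all mixed systems, is already the best possible bound for equations.

### 2.2. A slow problem for ACEOP

Goujaud et al. (2022) studied a similar adaptive iteration for quadratics and remarked that it does not seem to work well beyond them. Kuruzov et al. (2026) gave examples of non-acceleration for subspace methods with memory in smooth convex minimization. The example below consists of linear inequalities alone.

It also applies to the *full-memory* version of ACEOP, in which $x^{k+1}$ is the projection of $x^k$ onto $H_0\cap\dots\cap H_k$, where
$$H_j=\{x:\langle r(x^j),Ax-b\rangle\le0\}.$$

**Theorem 5.** For every $N\ge1$ there is a system $Ax\le b$, with $A$ nonsingular of order $2N+2$ and with unit rows, such that $\kappa=\|A\|\|A^{-1}\|\le55\sqrt N$ and the following holds. Started at $0$, ACEOP and its full-memory version generate the same points $x^0,\dots,x^N$, and
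$$\delta(x^k)>\tfrac12\delta(x^0),\qquad k=0,\dots,N .$$

*Proof.* We first work in $\mathbb R^{N+1}$ without normalizing the rows. Put $e_0=0$ and
$$p=e_1+\dots+e_N+\sqrt N\,e_{N+1},\qquad\alpha=\frac1{6N},\qquad x^k=e_1+\dots+e_k .$$
For $0\le k\le N$ let $w_k=\frac12-\alpha k\in[\frac13,\frac12]$. Let $\lambda_k\in(0,\frac12]$ be the smaller root of $\lambda=\lambda^2+w_k^2$, and put $\gamma_k=\alpha w_k/\lambda_k$. Since $\lambda_k\ge w_k^2$, we have $0<\gamma_k\le3\alpha=1/(2N)$. Define the constraints $\langle a_k,x\rangle\le b_k$ by
$$a_k=\tfrac12e_k-e_{k+1}+\gamma_kp,\quad b_k=\langle a_k,x^k\rangle-\lambda_k\quad(0\le k<N),\qquad a_N=-\alpha p,\quad b_N=-\tfrac12 .$$

*The trajectory.* For $k<N$ and $j\le N$,
$$\langle a_k,x^j\rangle-b_k=\begin{cases}\lambda_k-\frac12-\gamma_k(k-j)<0,&j<k,\\ \lambda_k,&j=k,\\ \lambda_k-1+\gamma_k(j-k)\le0,&j>k.\end{cases}$$
Row $N$ is violated at $x^k$ by $w_k$. Hence, for $k<N$,
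$$-A^Tr(x^k)=\lambda_k\big(e_{k+1}-\tfrac12e_k\big),\qquad\|r(x^k)\|^2=\lambda_k^2+w_k^2=\lambda_k .$$
If the previous step was $e_k$, or if $k=0$, Algorithm 1 uses $d=\lambda_ke_{k+1}$ and takes the step $e_{k+1}$. So it generates the points $x^k$.

Moreover $H_0=\{x_1\ge1\}$, and $H_k=\{x_{k+1}\ge(1+x_k)/2\}$ for $k\ge1$. Thus $H_0\cap\dots\cap H_k$ is contained in $\{x_{k+1}\ge1\}$. It contains $x^{k+1}$, which is the projection of $x^k$ onto that halfspace. So the full-memory version generates the same points.

Row $N$ gives $\delta(0)\ge1/(2\alpha\|p\|)=3\sqrt{N/2}>2\sqrt N$, whereas $\|x^k\|\le\sqrt N$. This proves the distance estimate.

*The condition number.* The matrix is a bidiagonal part plus a term of rank one, so
$$\|A\|\le\frac32+\Big(\frac1{4N}+\frac1{36N^2}\Big)^{1/2}\sqrt{2N}\le\frac94 .$$
If $Ax=y$, then $\langle p,x\rangle=-y_N/\alpha$ and, with $x_0=0$,
$$\tfrac12x_k-x_{k+1}=y_k+(\gamma_k/\alpha)\,y_N,\qquad0\le k<N .$$
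Therefore $\|(x_1,\dots,x_N)\|\le2(1+3\sqrt N)\|y\|\le8\sqrt N\|y\|$. The value of $\langle p,x\rangle$ then gives $|x_{N+1}|\le14\sqrt N\|y\|$. So $A$ is nonsingular and $\|A^{-1}\|\le17\sqrt N$.

*Unit rows.* Multiply $A$ and $b$ by a positive scalar so that $\|A\|=1/\sqrt2$. Introduce new variables $s_0,\dots,s_N$, and replace row $k$ by the two constraints
$$\langle a_k,x\rangle\pm\Delta_ks_k\le b_k,\qquad\Delta_k=\sqrt{1-\|a_k\|^2}\in[1/\sqrt2,1].$$
The new matrix $\hat A$ has unit rows, and $\hat A^T\hat A=\operatorname{diag}(2A^TA,2\Delta_0^2,\dots,2\Delta_N^2)$. Its condition number is at most $\sqrt2\cdot\frac94\cdot17\sqrt N<55\sqrt N$.

At points with $s=0$, the two copies of a row have equal residuals and their $s$-components cancel in the aggregation. Both algorithms therefore keep $s=0$ and generate the same $x^k$. The new feasible set contains $C\times\{0\}$ and is contained in $C\times\mathbb R^{N+1}$, so the distances are unchanged. □

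On this problem REBAM halves the distance in $O(\sqrt N\ln(N+1))$ iterations, by Theorem 1.

**Remark 3.** The diagonal scaling of Echebest et al. (2005), based on the number of nonzeros in each column, does not help. After a generic rotation of the variables the matrix has no zero entries. Their $G$ is then a multiple of the identity, and the iterates are the rotated ones.

### 2.3. The effect of omitting the rebound

If $\xi^k$ is replaced by $r(x^k)$ in Algorithm 2, convergence can fail with two inequalities in one unknown. Let $\beta=\rho^2\in(0.92,0.93)$ solve
$$1+\beta+\beta^2+\beta^3=\beta^{-1}+\beta^{-2}+\beta^{-3},$$
and put $\gamma=\beta+\beta^{-6}<2.6$. Consider
$$-x\le0,\qquad\sqrt\gamma\,(x-\beta-\beta^2)\le0 .$$
Here $\|A\|^2=1+\gamma<(1+\rho)^2$ and $\|r(x)\|\ge\delta(x)$. So (1) holds with $L=1+\rho$ and $\sigma=1-\rho$, for which $\rho=\rho_*$ and $h=1$. From $x^{-1}=x^0=-1$, direct substitution gives the iterates
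$$0,\quad\beta,\quad\beta+\beta^2,\quad\beta+\beta^2+\beta^3,\quad\beta^{-1}+\beta^{-2}-1,\quad\beta^{-1}-1,\quad-1,\quad-1 .$$
The sequence is periodic with period eight.

## 3. Conclusions

In the worst case, the conjugate gradient speed of ACEOP does not carry over from equations to inequalities, and storing all previous hyperplanes does not restore it. The inequalities themselves are not the obstacle. With the rebounding weights (2), every consistent system satisfying (1) obeys the bound (4), which is exactly the minimax bound for equations. The convergence factor also agrees with that for equations for every $\rho\in(0,1)$, and the optimal factor can be reached asymptotically without knowing $\sigma$.

These are worst-case results in exact arithmetic, and we make no claim about performance on typical problems. Exactness has been proved for the final distance relative to the initial residual. Relative to the initial distance, (4) gives $(\kappa+1)\rho_*^N$, and we have not determined whether the classical Chebyshev value $2\rho_*^N/(1+\rho_*^{2N})$ can be attained.
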